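\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ros}{\mathsf{ROS}}
\newcommand{\sbm}{\mathsf{SBM}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\spec}{\hat\sigma_{\mathrm{spec}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

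\title{Exact Community Recovery under Side Information:\\
A Short Proof by Moment Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GJ} proved that a one-stage spectral algorithm recovers two communities exactly, down to the information-theoretic threshold, from Bernoulli or Gaussian pairwise observations and arbitrary side information on the nodes. Their proof imports a leave-one-out theorem on eigenvectors, a spectral norm bound for each model, and a theorem on the success of the MAP estimator. We give a self-contained proof, for the same algorithm, that imports none of these. A single moment inequality, obtained by comparing the noise with a small dense matrix in the manner of Bandeira and van Handel, bounds both the norm of the noise and the entries of the Neumann series of an eigenvector. It treats the two models together. A two-line Bayesian inequality takes the place of the MAP theorem.
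\end{abstract}

\section{Introduction}

Let $n$ vertices carry hidden labels $\sigma^*\in\{\pm1\}^n$. We are shown a symmetric random matrix $A$, in which the law of $A_{ij}$ depends on the labels of $i$ and $j$. We are also shown \emph{side information} $y_1,\dots,y_n$, where the law of $y_i$ depends on the label of $i$. The task is to find every label. Bernoulli entries give the Stochastic Block Model ($\sbm$). Gaussian entries with a rank-one mean give the Rank One Spike model ($\ros$), which includes $\mathbb{Z}_2$-synchronization and submatrix localization.

For the $\sbm$ without side information, the threshold for this task was found by \citet{ABH}, \citet{MNS} and \citet{AS}. \citet{SN} added side information in the symmetric case, and \citet{DFF} expressed the general threshold as $I^*=1$ for an explicit divergence $I^*$. The main result of \citet[Theorems 1 and 2]{GJ} is that, whenever $I^*>1$, the labels can be read off by thresholding a combination of the leading eigenvectors of $A$ and the log-likelihood ratios of the $y_i$.

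\paragraph{Background on entrywise eigenvector analysis.}
The difficulty is to show that an eigenvector $u$ of $A$ is close \emph{in every coordinate} to $Au^*/\lambda^*$, where $(\lambda^*,u^*)$ is the matching eigenpair of $\E[A\mid\sigma^*]$. The direct approach is to expand $u$ in powers of the noise $W=A-\E[A\mid\sigma^*]$ and bound $\|W^kv\|_\infty$ by counting walks. This was done by \citet{EKYY} and developed by \citet{EBW}, \citet{CTP} and \citet{MSC}. The resulting bounds need degrees of order $(\log n)^{2+\epsilon}$ \citep[Table 1]{Lei}, whereas the threshold lies at degrees of order $\log n$.

\citet{AFWZ} reached logarithmic degrees by a leave-one-out argument. It compares $u$ with the eigenvectors of $n$ auxiliary matrices, uses a row concentration inequality adapted to the model, and closes a self-bounding estimate for $\|u\|_\infty$. A bound on $\|W\|$ must be supplied separately. The later treatments of this regime that we know of, such as \citet{Lei} and \citet{Zhou}, also leave one out. \citet{GJ} check the four hypotheses of the theorem of \citet{AFWZ} in each model, taking the sparse norm bound from \citet{HWX}. They then use the MAP theorem of \citet{DFF} to settle the signs of the eigenvectors. This suggests the following aim.
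\begin{center}
\emph{Objective: To reach the threshold by the direct expansion, using only textbook tools.}
\end{center}

\subsection{Our Contribution}

\paragraph{One moment inequality.}
\citet{BvH} bounded $\E\operatorname{tr}W^{2k}$ by comparing it, one shape of closed walk at a time, with the same quantity for a small dense matrix. \citet{LvHY} used a comparison matrix with skewed entries to handle asymmetric distributions. We apply their comparison to tuples of \emph{open} walks with a common starting point (Lemma~\ref{lem:compare}). For a fixed $v\in[-1,1]^n$ this gives, with high probability,
\[
\|W^kv\|_\infty\le (Ck\log n)^{(k+1)/2},\qquad 1\le k\le\log n.
\]
The relevant eigenvalues have order $\log n$, so the terms with $k\ge2$ in the expansion of $u$ are negligible. A special case of the same lemma bounds $\|W\|$. Neither the expansion nor the comparison is ours, but we have not seen them combined. In the $\sbm$ the remainder comes out as $O(1/\sqrt{n\log n})$, where the bound in \citet{GJ} is $O(1/(\sqrt n\log\log n))$.

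\paragraph{No analysis of the MAP estimator.}
The algorithm ends by choosing the most probable of at most four labelings. We observe that this choice is good as soon as the truth is among them and \emph{some} estimator is good (Lemma~\ref{lem:select}). So no union bound over labelings is needed.

\paragraph{What we keep.}
The algorithm and the plan of comparing it with a genie-aided estimator are those of \citet{GJ}. So is the Chernoff argument for the genie's margin, which we reprove. From outside we use only standard facts, chiefly Weyl's inequality, Hoeffding's lemma and nets of the sphere.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the models, and Section~\ref{sec:main} states the algorithm and the theorem. Sections~\ref{sec:genie} and~\ref{sec:spectral} state the lemmas, and Section~\ref{sec:discussion} discusses the scope of the method. The appendices contain all proofs.

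\section{Preliminaries}\label{sec:prelim}

\subsection{Models}

Throughout, $d=\log n$ and $p=d/n$. Fix $\rho\in(0,1)$. The labels $\sigma_i^*$ are independent with $\Pr(\sigma_i^*=+1)=\rho$, and $C_\pm=\{i:\sigma_i^*=\pm1\}$.

\begin{definition}[$\ros$ and $\sbm$]
Given $\sigma^*$, the matrix $A$ is symmetric, has zero diagonal, and has independent entries above the diagonal, with
\begin{align*}
\ros:&\quad A_{ij}\sim\mathcal N(pB_{\sigma_i^*\sigma_j^*},\,p),
& B&=\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}, && (a,b)\ne(0,0);\\
\sbm:&\quad A_{ij}\sim\mathrm{Bern}(pB_{\sigma_i^*\sigma_j^*}),
& B&=\begin{pmatrix}a_1&b\\b&a_2\end{pmatrix}, && a_1,a_2,b>0.
\end{align*}
The matrix $B$ is fixed and indexed by $(+,-)$. The laws of an entry within $C_+$, within $C_-$, and between them are $\cP_+$, $\cP_-$ and $\cQ$. The model is \emph{symmetric} if $\rho=1/2$ and $B_{++}=B_{--}$.
\end{definition}

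Our $\ros$ matrix is that of \citet{GJ} multiplied by $\sqrt p$. This puts the two models on one scale and changes no eigenvector, posterior or divergence.

\begin{definition}[Side Information]
Let $\cS_+,\cS_-$ be any two laws on a common space, possibly depending on $n$. We identify them with their densities with respect to a common measure. Given $(\sigma^*,A)$, the $y_i\sim\cS_{\sigma_i^*}$ are independent. Put
\[
\ell_i=\log\frac{\cS_+(y_i)}{\cS_-(y_i)}\in[-\infty,\infty],
\qquad
\Delta=\frac12\int\frac{(\cS_+-\cS_-)^2}{\cS_++\cS_-}\in[0,1].
\]
Absence of side information is the case $\cS_+=\cS_-$.
\end{definition}

\paragraph{Notation.}
The operator norm is $\|\cdot\|$, and ``whp'' means with probability $1-o(1)$. Implicit constants may depend on $\rho$ and $B$. The function $\sgn$ acts entrywise, with $\sgn(0)=1$. For $f=(f_+,f_-)\in\R^2$, the \emph{block vector} $f^*\in\R^n$ equals $f_\pm$ on $C_\pm$.

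\subsection{Exact Recovery}

An estimator $\hat\sigma=\hat\sigma(A,y)$ \emph{recovers the labels} if $\hat\sigma=\sigma^*$ whp. It \emph{recovers the partition} if $\hat\sigma\in\{\pm\sigma^*\}$ whp. In \citet{GJ}, exact recovery means recovering the partition in a symmetric model without side information, and recovering the labels in all other cases.

\subsection{Information Theoretic Threshold}

For $t\in(0,1)$ let $\D_t(F\Vert G)=\frac1{t-1}\log\int F^tG^{1-t}\in[0,\infty]$ be the R\'enyi divergence. Following \citet{DFF}, set
\[
\CH_t=(1-t)\Big[\rho\,\D_t(\cP_+\Vert\cQ)+(1-\rho)\,\D_t(\cQ\Vert\cP_-)+\tfrac1n\D_t(\cS_+\Vert\cS_-)\Big].
\]
We assume that $L(t)=\lim_{n\to\infty}n\,\CH_t/\log n$ exists in $[0,\infty]$, and put $I^*=\sup_{t\in(0,1)}L(t)$. \citet{DFF} show that exact recovery is impossible if $I^*<1$ and $L$ is strictly concave. This explains the word ``optimal'' below, but plays no part in our proofs.

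\section{Main Results}\label{sec:main}

For $\tau\in\{+,-\}$ define
\begin{equation}\label{eq:wg}
\begin{aligned}
\ros:&\quad w_\tau=B_{+\tau}-B_{-\tau}, &\qquad g_\tau&=\tfrac12(B_{-\tau}^2-B_{+\tau}^2);\\
\sbm:&\quad w_\tau=\log(B_{+\tau}/B_{-\tau}), & g_\tau&=B_{-\tau}-B_{+\tau}.
\end{aligned}
\end{equation}
Let $\gamma=(\rho g_++(1-\rho)g_-)\,d$, and let $K\in\{1,2\}$ be the rank of $B$. The following merges Algorithms 2, 4, 5 and 6 of \citet{GJ}.

\begin{alg}\label{alg}
For the $\sbm$ with $a_1a_2=b^2$, return $\spec=\sgn(w_+A\one+\gamma\one+\ell)$. Otherwise:
\begin{enumerate}
\item Find unit eigenvectors $u_1,\dots,u_K$ for the $K$ eigenvalues of $A$ of largest modulus, in decreasing order of modulus.
\item For $\ros$, let $c_1=\sqrt n\,d\,(a-b)(\rho a^2+(1-\rho)b^2)^{3/2}$. For $\sbm$, let $\tilde\sigma_i=+1$ for $i\le\rho n$ and $\tilde\sigma_i=-1$ otherwise. Take the two nonzero eigenvalues $\tilde\lambda_\alpha$ of $(pB_{\tilde\sigma_i\tilde\sigma_j})_{i,j\le n}$, in the same order, with unit eigenvectors $\tilde u_\alpha$. Let $c_\alpha=\tilde\lambda_\alpha\sum_i\tilde u_{\alpha,i}\,w_{\tilde\sigma_i}$.
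\item For each $s\in\{\pm1\}^K$ form the candidate $\hat\sigma^{(s)}=\sgn\big(\sum_\alpha s_\alpha c_\alpha u_\alpha+\gamma\one+\ell\big)$.
\item Return a candidate $\spec$ of largest posterior probability given $(A,y)$.
\end{enumerate}
\end{alg}

\begin{theorem}[Optimality for $\ros$ and $\sbm$]\label{thm:main}
Consider either model, with any side information or none, and suppose that $I^*>1$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} recovers the partition.
\item[(ii)] If the model is not symmetric, or if $n\Delta\to\infty$, then Algorithm~\ref{alg} recovers the labels.
\item[(iii)] If the model is symmetric and $n\Delta\not\to\infty$, then no estimator recovers the labels.
\end{enumerate}
\end{theorem}

\begin{remark}
This is Theorems 1 and 2 of \citet{GJ}, with one degenerate case corrected. Read literally, their definition asks for the labels in a symmetric model whenever side information is present, even if it is pure noise. By (iii), that demand cannot be met unless $n\Delta\to\infty$. By (ii), the algorithm meets it in every other case.
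\end{remark}

\section{Genie-Aided Estimators}\label{sec:genie}

Suppose that a genie reveals every label except the $i$th. What remains is a test between two hypotheses, and the constants in \eqref{eq:wg} are chosen so that its log-likelihood ratio is $(Aw^*)_i+\gamma+\ell_i+o(1)$. Above the threshold, all $n$ tests succeed with room to spare.

\begin{lemma}[Margin]\label{lem:margin}
If $I^*>1$, there is a constant $\delta>0$ such that whp
\[
\min_i\ \sigma_i^*\,(Aw^*+\gamma\one+\ell)_i\ \ge\ \delta d.
\]
\end{lemma}

So it is enough to reproduce $Aw^*$ to within $o(d)$ in each coordinate.

\section{Genie to Spectral Algorithm}\label{sec:spectral}

\subsection{Powers of the Noise}

Everything we need about random matrices comes from the next lemma.

\begin{lemma}[Moment comparison]\label{lem:compare}
Let $h,k,q$ be positive integers with $h\le n$. Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above the diagonal. Suppose that $|\E W_{ij}^m|\le h/n$ for all $i,j$ and all integers $2\le m\le kq$. Then, for every $i$ and every deterministic $v\in[-1,1]^n$,
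\[
\big|\E\big[(W^kv)_i^{\,q}\big]\big|\le\big(C_0(h+kq)\big)^{(k+1)q/2},
\]
where $C_0$ is an absolute constant.
\end{lemma}

The proof replaces $W$ by a dense matrix $Y$ of size $r=h+kq$ and then uses the trivial bound $\|Y^k\one\|_\infty\le\sqrt r\,\|Y\|^k$. For $W$ itself this bound loses a factor $\sqrt n$. For $Y$ it loses only $\sqrt r$, the cost of one more power. Markov's inequality with $q$ of order $d$ now gives the following.

\begin{lemma}\label{lem:powers}
In either model, condition on $\sigma^*$ and let $W=A-\E[A\mid\sigma^*]$. Fix a constant $\eta>0$ and a vector $v\in[-1,1]^n$. Then whp
\[
\|W\|=O(\sqrt d),\qquad \|Wv\|_\infty=O(d),\qquad
\sum_{k\ge2}\frac{\|W^kv\|_\infty}{(\eta d)^k}=O(d^{-1/2}).
\]
\end{lemma}

\subsection{Spectral Scores}

The matrix $B_\rho=B\diag(\rho,1-\rho)$ is self-adjoint for the inner product $\langle f,f'\rangle_\rho=\rho f_+f'_++(1-\rho)f_-f'_-$. Let $\theta_1,\dots,\theta_K$ be its nonzero eigenvalues, with eigenvectors $\phi_1,\dots,\phi_K$ orthonormal for this product. When $K=2$ the entries of $B_\rho$ are positive, so by the Perron--Frobenius theorem we may take $\theta_1>|\theta_2|$. Put
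\[
s_\alpha^*=\sgn\langle u_\alpha,\phi_\alpha^*\rangle,\qquad x_\alpha=\sqrt n\,s_\alpha^*u_\alpha .
\]

\begin{proposition}[Entrywise approximation]\label{prop:entry}
For each $\alpha\le K$, whp
\[
\|x_\alpha-\phi_\alpha^*\|_2=O(\sqrt{n/d}),\qquad
\|x_\alpha\|_\infty=O(1),\qquad
\Big\|x_\alpha-\frac{A\phi_\alpha^*}{\theta_\alpha d}\Big\|_\infty=O(d^{-1/2}).
\]
\end{proposition}

The reason is that, up to a tiny error, $x_\alpha=\sum_{k\ge0}(W/\lambda)^kv$, where $\lambda$ is the eigenvalue and $v$ is a block vector. Although $v$ depends on $W$, it is a combination of $\one_{C_+}$ and $\one_{C_-}$, so Lemma~\ref{lem:powers} applies to it. Together with Lemma~\ref{lem:margin}, the proposition will show that $\hat\sigma^{(s^*)}=\sigma^*$ whp.

\subsection{Removing the Sign Ambiguity}

Two more facts justify the last step of the algorithm.

\begin{lemma}[Selection]\label{lem:select}
Let $\cL$ and $\cT$ be sets of labelings determined by $(A,y)$, with $1\le|\cL|\le4$. If $\hat\sigma$ has the largest posterior probability in $\cL$, then
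\[
\Pr(\hat\sigma\notin\cT)\le\Pr(\sigma^*\notin\cL)+4\,\Pr(\sigma^*\notin\cT).
\]
\end{lemma}

\begin{lemma}[Signs]\label{lem:signs}
If the model is not symmetric, or if $n\Delta\to\infty$, then some function $\hat s$ of $(A,y)$ equals $s^*$ whp.
\end{lemma}

The function $\hat s$ is used only in the analysis.

\section{Discussion and Future Work}\label{sec:discussion}

The series expansion of an eigenvector is accurate enough at logarithmic degrees, provided that its moments are estimated by comparison. We have not reproved the theorem of \citet{AFWZ} in its full generality, since we use the block form of the mean. Two directions seem natural.
\begin{itemize}
\item \textbf{Other models.} Lemma~\ref{lem:compare} sees the entries only through their moments. It may therefore be useful for censored or weighted graphs, and for more than two communities.
\item \textbf{Dependent entries.} Leave-one-out arguments tolerate some dependence, as in graph Laplacians \citep{Lei}. We do not know a comparison of the same simplicity in that setting.
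\end{itemize}

\appendix

\section{Omitted Proof from Section~\ref{sec:genie}}

Throughout the appendices $n$ is large. By Chebyshev's inequality, whp
\begin{equation}\label{eq:sizes}
\big||C_+|-\rho n\big|\le n^{2/3}.
\end{equation}
In proving Lemmas~\ref{lem:margin}, \ref{lem:powers} and~\ref{lem:signs} and Proposition~\ref{prop:entry}, we condition on a labeling $\sigma^*$ that satisfies \eqref{eq:sizes}. All estimates are uniform over such labelings.

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Choose $t\in(0,1)$ and $\delta>0$ with $L(t)>1+3\delta$. Fix $i$. Let $F_\pm$ be the density of $(A_{i\cdot},y_i)$ when the $i$th label is set to $\pm1$ and the others are kept. Let $z_i=\log(F_+/F_-)(A_{i\cdot},y_i)$.

If $\sigma_i^*=-1$, apply Markov's inequality to $e^{tz_i}$. If $\sigma_i^*=+1$, apply it to $e^{-(1-t)z_i}$. The mean is $\int F_+^tF_-^{1-t}$ in both cases, and this integral factors over the coordinates. With $n_\pm=|C_\pm\setminus\{i\}|$, we get
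\[
\Pr(\sigma_i^*z_i\le2\delta d)\le n^{2\delta}
\exp\Big(-(1-t)\big[n_+\D_t(\cP_+\Vert\cQ)+n_-\D_t(\cQ\Vert\cP_-)+\D_t(\cS_+\Vert\cS_-)\big]\Big).
\]
The divergences are nonnegative, so by \eqref{eq:sizes} this is at most $n^{2\delta}e^{-(1-o(1))n\CH_t}\le n^{-1-\delta}$. Hence $\min_i\sigma_i^*z_i>2\delta d$ whp.

Now $z_i$ is $\ell_i$ plus one log-likelihood ratio for each $j\ne i$. Write $\tau=\sigma_j^*$. In $\ros$ this ratio is exactly $w_\tau A_{ij}+pg_\tau$. In $\sbm$ it is
\[
w_\tau A_{ij}+(1-A_{ij})\log\frac{1-pB_{+\tau}}{1-pB_{-\tau}}
=w_\tau A_{ij}+pg_\tau+O(p^2+pA_{ij}).
\]
Each $\sbm$ degree has mean and variance $O(d)$, so by Chebyshev's inequality and a union bound all degrees are at most $n^{2/3}$ whp. Summing over $j$ and using \eqref{eq:sizes}, we find in both models that $z_i=(Aw^*)_i+\gamma+\ell_i+O(dn^{-1/3})$ for all $i$.
\end{proof}

\section{Entrywise Behavior of Eigenvectors}

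\subsection{Powers of the Noise}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Expand $(W^kv)_i^{\,q}$ as a sum over $q$-tuples of walks of length $k$ in the complete graph, all starting at $i$. A tuple contributes the product of the entries of $W$ along its $kq$ steps, times the product of $v$ over its $q$ endpoints.

The \emph{shape} of a tuple is its class under relabeling of the vertices. Call a shape \emph{good} if every undirected edge it uses is used at least twice. Tuples of any other shape have mean zero. Let $\nu=\nu(\Gamma)\le kq$ be the number of vertices of a good shape $\Gamma$, not counting the starting vertex. The walks form a connected graph, so they use at least $\nu$ distinct edges. Each tuple of shape $\Gamma$ therefore has mean at most $(h/n)^\nu$ in absolute value. There are at most $n^\nu$ such tuples, so
\begin{equation}\label{eq:upper}
\big|\E[(W^kv)_i^{\,q}]\big|\le\sum_{\Gamma\text{ good}}h^{\nu(\Gamma)}.
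\end{equation}

Let $r=h+kq$. Let $Y$ be a symmetric $r\times r$ matrix with zero diagonal, whose entries above the diagonal are independent and equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. These entries are centered, and their $m$th moment is $(2^m+2(-1)^m)/3\ge1$ for $m\ge2$. Expand $(Y^k\one)_1^{\,q}$ in the same way. A good shape now has $(r-1)\cdots(r-\nu)\ge h^\nu$ tuples, each of mean at least $1$. Hence
\begin{equation}\label{eq:lower}
\sum_{\Gamma\text{ good}}h^{\nu(\Gamma)}\le\E[(Y^k\one)_1^{\,q}]
\le r^{q/2}\,\E\|Y\|^{kq}\le r^{q/2}\big(\E\|Y\|^r\big)^{kq/r}.
\end{equation}

It remains to recall the net bound for a dense matrix. There is a set $N$ of at most $9^r$ unit vectors such that $\|Y\|\le2\max_{x\in N}|x^\top Yx|$ for every symmetric $Y$ \citep[Lemmas 5.2 and 5.4]{Ver}. Hoeffding's lemma gives $\E e^{tY_{ij}}\le e^{9t^2/8}$, and so $\E e^{t\,x^\top Yx}\le e^{9t^2/4}$ for all unit $x$ and real $t$. Using $z\le e^z$ and then $t=\pm2\sqrt r$,
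\[
\E\big(\|Y\|/\sqrt r\big)^r\le\E e^{\sqrt r\|Y\|}\le2\cdot9^re^{9r}\le C_0^{r/2}
\]
for an absolute constant $C_0\ge1$. Insert this in \eqref{eq:lower} and combine with \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:powers}]
In $\sbm$ we have $|\E W_{ij}^m|\le\E W_{ij}^2=O(p)$ for all $m\ge2$. In $\ros$ the odd moments vanish, and for even $m$ with $2\le m\le1/p$,
\[
\E W_{ij}^m\le p^{m/2}(m-1)!!\le p\,(pm)^{m/2-1}\le p.
\]
So in both models Lemma~\ref{lem:compare} applies with some $h=O(d)$ whenever $kq\le1/p$. Put $q_0=2\lceil d\rceil$, so that $q_0$ is even and $e^{-q_0}\le n^{-2}$.

First apply it with $k=q_0$, $q=1$ and the $i$th coordinate vector, and sum over $i$:
\[
\E\|W\|^{q_0}\le\E\operatorname{tr}W^{q_0}\le n\,(C_0(h+q_0))^{(q_0+1)/2}.
\]
By Markov's inequality, $\|W\|\le e\sqrt{C_0(h+q_0)}=O(\sqrt d)$ except with probability $O(\sqrt d/n)$.

Next apply it with $q=q_0$ and $1\le k\le d$. By Markov's inequality, $|(W^kv)_i|$ exceeds $e\,(C_0(h+kq_0))^{(k+1)/2}$ with probability at most $n^{-2}$. A union bound over $i$ and $k$ gives a constant $C$ such that whp
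\begin{equation}\label{eq:powers}
\|W^kv\|_\infty\le(Ckd)^{(k+1)/2}\qquad\text{for all }1\le k\le d.
\end{equation}
The case $k=1$ is the second claim.

For the third claim, let $\epsilon=\min\{1,\eta^2/(4C)\}$. If $2\le k\le\epsilon d$, then \eqref{eq:powers} gives
\[
\frac{\|W^kv\|_\infty}{(\eta d)^k}
\le\frac{(Ck)^{3/2}}{\eta^2\sqrt d}\Big(\frac{Ck}{\eta^2d}\Big)^{(k-2)/2}
\le\frac{(Ck)^{3/2}\,2^{2-k}}{\eta^2\sqrt d},
\]
and these terms sum to $O(d^{-1/2})$. If $k>\epsilon d$, use $\|W^kv\|_\infty\le\sqrt n\,\|W\|^k$ instead. Since $\|W\|/(\eta d)\le e^{-1/\epsilon}$ for large $n$, those terms sum to at most $2\sqrt n\,e^{-d}=2n^{-1/2}$.
\end{proof}

\subsection{The Expansion}

Let $M=(pB_{\sigma_i^*\sigma_j^*})_{i,j\le n}$ and let $D$ be its diagonal part. Then
\[
A=M+W-D,\qquad\|D\|=O(p).
\]
The range of $M$ consists of block vectors, and $Mf^*=d\,(B_{\hat\rho}f)^*$, where $\hat\rho=|C_+|/n$. The eigenvalues of $B_\rho$ are simple, so its eigenpairs vary smoothly with $\rho$. Hence, for any labeling that satisfies \eqref{eq:sizes}, the matrix $M$ has rank $K$, and its nonzero eigenvalues and their unit eigenvectors are
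\begin{equation}\label{eq:M}
d\,\big(\theta_\alpha+O(n^{-1/3})\big)
\qquad\text{and}\qquad
\pm n^{-1/2}\big(\phi_\alpha+O(n^{-1/3})\big)^*.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:entry}]
Apply Lemma~\ref{lem:powers} to $\one_{C_+}$ and $\one_{C_-}$ with $\eta=|\theta_K|/2$. By linearity, its bounds then hold at once for all block vectors $v$, multiplied by $\|v\|_\infty$. The rest of the proof is deterministic. Drop the index $\alpha$, and let $\lambda$ be the eigenvalue of $A$ belonging to $x$.

Since $\|A-M\|=O(\sqrt d)$, Weyl's inequality and \eqref{eq:M} give $\lambda=\theta d+O(\sqrt d)$. The block vector $v=Mx/\lambda$ satisfies
\begin{equation}\label{eq:eig}
x-v=(W-D)x/\lambda,
\end{equation}
so $\|(I-M/\lambda)x\|_2=\|x-v\|_2=O(\sqrt{n/d})$. All eigenvalues of $M/\lambda$ except the $\alpha$th are bounded away from $1$. Thus the part of $x$ orthogonal to the $\alpha$th eigenvector of $M$ has norm $O(\sqrt{n/d})$. By \eqref{eq:M} and the choice of $s^*$, this gives $\|x-\phi^*\|_2=O(\sqrt{n/d})$, the first claim.

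It follows that $\|v-\phi^*\|_2=O(\sqrt{n/d})$. This is a block vector and both blocks have size of order $n$, so
\begin{equation}\label{eq:v}
\|v-\phi^*\|_\infty=O(d^{-1/2}).
\end{equation}

Rewrite \eqref{eq:eig} as $(I-W/\lambda)x=v-Dx/\lambda$. Here $\|W/\lambda\|=o(1)$ and $\|Dx/\lambda\|_2=O(n^{-1/2})$. With errors measured in $\|\cdot\|_\infty$, we obtain
\[
x=\sum_{k\ge0}\frac{W^kv}{\lambda^k}+O(n^{-1/2})
=v+\frac{Wv}{\lambda}+O(d^{-1/2})
=\phi^*+\frac{W\phi^*}{\theta d}+O(d^{-1/2}).
\]
The second equality is the third bound of Lemma~\ref{lem:powers}. The last one uses \eqref{eq:v}, the estimate for $\lambda$, and the second bound of that lemma, which also shows that $\|x\|_\infty=O(1)$. Finally, $A\phi^*=\theta d\,\phi^*+W\phi^*+O(dn^{-1/3})$ entrywise, and the third claim follows.
\end{proof}

\section{Proof of the Main Theorem}

\subsection{The Sign Ambiguity}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
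Let $\pi$ be the posterior law of $\sigma^*$. If $\hat\sigma\notin\cT$, then $\pi(\cL)\le4\pi(\hat\sigma)\le4\pi(\cT^c)$. Hence $\one\{\hat\sigma\notin\cT\}\le\pi(\cL^c)+4\pi(\cT^c)$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Fix $\alpha$ and drop it from the notation. Let $Z$ equal $\phi_+$ with probability $\rho$ and $\phi_-$ otherwise.

Suppose first that $Z$ and $-Z$ have different laws. Fix a Lipschitz function $\psi$ with $\E\psi(Z)\ne\E\psi(-Z)$, and write $\mu(s)=\E\psi(sZ)$. By \eqref{eq:sizes} and the first claim of Proposition~\ref{prop:entry}, whp
\[
\frac1n\sum_i\psi(\sqrt n\,u_i)=\mu(s^*)+o(1),
\]
where $u_i$ are the coordinates of $u$. So we let $\hat s$ be the sign for which $\mu(\hat s)$ is nearer to the left side.

Suppose next that $Z$ and $-Z$ have the same law. Then $\rho=1/2$ and $\phi=\pm(1,-1)$, and the eigenvector equation gives $B_{++}=B_{--}$. The model is thus symmetric, so $n\Delta\to\infty$ by hypothesis. Let $f=(\cS_+-\cS_-)/(\cS_++\cS_-)$, and write $\E_\pm$ for the mean under $\cS_\pm$. Then
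\[
\E_+f+\E_-f=0,\qquad\E_+f-\E_-f=\E_+f^2+\E_-f^2=2\Delta.
\]
Given $(A,\sigma^*)$, the statistic $R=\sum_iu_if(y_i)$ therefore has mean $\Delta\langle u,\sigma^*\rangle$ and variance at most $2\Delta$. By Proposition~\ref{prop:entry}, $\langle u,\sigma^*\rangle=(s^*\phi_++o(1))\sqrt n$ whp. On that event, Chebyshev's inequality shows that $\hat s=\phi_+\sgn(R)$ differs from $s^*$ with probability $O(1/(n\Delta))=o(1)$.
\end{proof}

\subsection{Combining the Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the $\sbm$ with $a_1a_2=b^2$ we have $w^*=w_+\one$, so Lemma~\ref{lem:margin} gives $\spec=\sigma^*$ whp. We exclude this case while proving (i) and (ii).

\emph{The truth is a candidate.} We claim that
\begin{equation}\label{eq:coef}
w=\sum_{\alpha\le K}\langle w,\phi_\alpha\rangle_\rho\,\phi_\alpha,
\qquad
c_\alpha=\pm\big(\theta_\alpha\langle w,\phi_\alpha\rangle_\rho+o(1)\big)\sqrt n\,d.
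\end{equation}
In $\ros$ this follows from $\theta_1=\rho a^2+(1-\rho)b^2$, $\phi_1=\pm(a,b)/\sqrt{\theta_1}$ and $w=(a-b)(a,b)$. In $\sbm$ the $\phi_\alpha$ form a basis, and the formula for $c_\alpha$ follows from \eqref{eq:M} for the labeling $\tilde\sigma$. The list $\cL=\{\hat\sigma^{(s)}:s\in\{\pm1\}^K\}$ does not depend on the signs of the $c_\alpha$, so we may take the sign in \eqref{eq:coef} to be $+$. By Proposition~\ref{prop:entry}, whp we have, uniformly over coordinates,
\[
\sum_\alpha s_\alpha^*c_\alpha u_\alpha
=\sum_\alpha\big(\theta_\alpha\langle w,\phi_\alpha\rangle_\rho+o(1)\big)\,d\,x_\alpha
=Aw^*+o(d).
\]
Lemma~\ref{lem:margin} now gives $\hat\sigma^{(s^*)}=\sigma^*$ whp. In particular, $\sigma^*\in\cL$ whp.

\emph{Part (ii).} Take $\hat s$ from Lemma~\ref{lem:signs} and let $\cT=\{\hat\sigma^{(\hat s)}\}$. Then $\cT=\{\sigma^*\}$ whp, and Lemma~\ref{lem:select} gives $\spec\in\cT$ whp.

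\emph{Part (i).} By passing to subsequences and using (ii), we may assume that the model is symmetric and that $n\Delta$ is bounded. By the Cauchy--Schwarz inequality,
\[
\int\cS_+^t\cS_-^{1-t}\ge\int\min\{\cS_+,\cS_-\}=1-\tfrac12\int|\cS_+-\cS_-|\ge1-\sqrt\Delta\longrightarrow1.
\]
So $I^*$ is unchanged when $y$ is discarded. As $I^*>1$, this forces $B_{++}\ne B_{+-}$. Hence $(1,-1)$ is an eigenvector of $B_\rho$ with nonzero eigenvalue, and it equals $\pm\phi_\alpha$ for some $\alpha$. Symmetry also gives $\gamma=0$ and $w^*=w_+\sigma^*$.

By Lemma~\ref{lem:margin} without side information, $\min_i\sigma_i^*w_+(A\sigma^*)_i\ge\delta d$ whp. By Proposition~\ref{prop:entry}, $\sqrt n\,u_\alpha=\pm A\sigma^*/(\theta_\alpha d)+o(1)$ entrywise whp. So $\cT=\{\pm\sgn(u_\alpha)\}$ equals $\{\pm\sigma^*\}$ whp, and Lemma~\ref{lem:select} again gives $\spec\in\cT$ whp.

\emph{Part (iii).} Reveal the pair $\{\pm\sigma^*\}$ to the estimator. In a symmetric model its two members have the same prior and give $A$ the same law. What remains is a test, with equal priors, between two product laws $F,G$ for $y$. Since $(\sqrt{\cS_+}-\sqrt{\cS_-})^2\le(\cS_+-\cS_-)^2/(\cS_++\cS_-)$, we have $\int\sqrt{\cS_+\cS_-}\ge1-\Delta$. By the Cauchy--Schwarz inequality, every test errs with probability at least
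\[
\frac12\int\min\{F,G\}\ge\frac14\Big(\int\sqrt{FG}\Big)^2\ge\frac14(1-\Delta)^{2n}.
\]
This does not tend to zero unless $n\Delta\to\infty$.
\end{proof}

\end{document}
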